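\documentclass[DIV12,parskip=half]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\mathop{}\!\mathrm{d}}
\newcommand{\dl}{\bd\lambda}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Orlicz space regularized optimal transport: pointwise form of the solutions and a criterion for dual attainment}
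\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kantorovich problems that are regularized by a Young's function of the density of the plan with respect to a product measure. The marginal densities may be unbounded and may degenerate to zero.
For Young's functions of regular growth between $t\log t$ and $\mathrm e^t$ we give a necessary and sufficient condition for the dual problem to have a solution in the complementary Orlicz space. The condition is explicit in the marginals and involves neither the bounded cost nor the regularization parameter. When it holds, we determine every dual solution up to a bounded function and obtain two-sided pointwise bounds for the optimal plan. This formula fails beyond either end of the growth range. In particular, dual attainment in $L^q$ for $L^p$ regularization is characterized for all $1<p<\infty$.
Two further results concern arbitrary superlinear Young's functions. The first gives dual attainment under a weak-type bound on the reciprocal marginal densities, which is optimal in the $L^p$ case. The second shows that optimal densities are always dominated, up to constants, by the sum of the marginal densities if and only if the complementary function has the $\Delta_2$-property.
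\end{abstract}

\section{Introduction}

Given probability measures $\mu_1,\mu_2$ on sets $\Omega_1,\Omega_2$ and a bounded cost function $c$, the Kantorovich problem is
\begin{equation}\tag{OT}
\inf_\pi\int_{\Omega_1\times\Omega_2}c\bd\pi ,
\end{equation}
where $\pi$ ranges over the measures with marginals $\mu_1$ and $\mu_2$. Its solutions are typically singular. To obtain plans with a density, one fixes a product measure $\lambda=\lambda_1\otimes\lambda_2$ and adds the term $\gamma\int\Phi(\bd\pi/\bd\lambda)\dl$ with a convex function $\Phi$. The entropy \cite{Cuturi,CLMW} and the square \cite{BSR,LMM} are the most common choices. The marginal densities $f_i=\bd\mu_i/\bd\lambda_i$ then have to lie in the Orlicz space $L^\Phi$, so the natural space for the dual variables is the complementary space $L^\Psi$. Since most algorithms work with the dual problem, one would like to know when it has a solution in this space, and what the solutions look like.

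Lorenz and Mahler \cite{LM} developed this framework for continuous costs on compact sets. They prove existence of optimal plans in $L^\Phi$, provided that tensor products of $L^\Phi$ densities belong to $L^\Phi$ \cite[Theorem~3.4]{LM}. They obtain dual solutions in $L^q$ for $\Phi(t)=t^p/p$ with $p\ge2$ and $1/p+1/q=1$, provided that the $f_i$ are bounded away from zero \cite[Theorem~3.13]{LM}. This extends the case $p=2$ due to Lorenz, Manns and Meyer \cite{LMM}. Their coercivity argument does not carry over to other Young's functions \cite[Remark~3.14]{LM}, and they leave that case for future work.

Most of the subsequent literature takes $\lambda=\mu_1\otimes\mu_2$, see \cite{DMG,TGS,BEZ,GK}. Then $f_i\equiv1$, and a bounded cost leads to bounded dual solutions for large classes of functions $\Phi$. General product measures are treated by Nutz \cite{Nutz} for the quadratic penalty. He allows square integrable costs, which we do not. His duality theorem assumes that the $f_i$ are bounded away from zero, although his construction of measurable potentials does not need this.

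L\'eonard studies convex integral functionals under general linear constraints. He describes the form of the minimizers in \cite{Leo01}, and in \cite{Leo08} he proves attainment for an extended dual problem when the constraint meets the intrinsic core of the effective domain. For marginal constraints on non-negative densities, that qualification again forces a positive lower bound on the $f_i$. We are not aware of an earlier necessary and sufficient condition on the marginals for attainment in $L^\Psi$ in the non-entropic case, even for the quadratic penalty.

\subsection{Notation and problem statement}

The index $i$ is always $1$ or $2$, and $j:=3-i$. We write $\Omega:=\Omega_1\times\Omega_2$, $\lambda:=\lambda_1\otimes\lambda_2$ and $(a_1\oplus a_2)(x,y):=a_1(x)+a_2(y)$. The positive and negative parts of a function $a$ are $a_+,a_-\ge0$. We abbreviate $\nu(\{a>s\})$ by $\nu(a>s)$, and $A\asymp B$ means that $A/B$ lies between two positive constants. The letter $C$ denotes a finite constant that may change from line to line. It may depend on the data and on the solution under consideration.

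\begin{assumption}\label{ass}
The $(\Omega_i,\lambda_i)$ are finite measure spaces and the $\mu_i=f_i\lambda_i$ are probability measures. The cost $c:\Omega\to\R$ is bounded and measurable, and $\gamma>0$. The function $\Phi$ is a finite, superlinear Young's function with complementary function $\Psi$, and $\varphi,\psi$ are their left derivatives, see Definition~\ref{def:young}.
\end{assumption}

This assumption is in force throughout. A measurable function $u\ge0$ on $\Omega$ is called \emph{feasible} if $\int_{\Omega_j}u\dl_j=f_i$ a.e.\ for $i=1,2$. The regularized problem and its dual are
\begin{gather}
\inf_{u\text{ feasible}}J(u),\qquad J(u):=\int_\Omega cu+\gamma\Phi(u)\dl,\tag{P}\label{P}\\
\sup_{\alpha_1,\alpha_2}D(\alpha_1,\alpha_2),\qquad D(\alpha_1,\alpha_2):=\sum_{i=1}^2\int_{\Omega_i}\alpha_i\bd\mu_i-\gamma\int_\Omega\Psi\Big(\frac{\alpha_1\oplus\alpha_2-c}{\gamma}\Big)\dl .\tag{D}\label{D}
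\end{gather}
The supremum is taken over all \emph{admissible} pairs, that is, pairs of measurable functions $\alpha_i:\Omega_i\to\R$ that are $\mu_i$-integrable. A \emph{solution} of either problem is an optimizer with finite value.

Our results are expressed through the following quantities, which depend only on $\Phi$, $\lambda_i$ and $f_i$:
\begin{equation}\label{eq:h}
S_i:=\{f_i>0\},\qquad m_i:=\lambda_i(S_i),\qquad \rho_i:=\frac{f_i}{m_j},\qquad h_i:=\varphi(\rho_i),
\end{equation}
\begin{equation}\label{eq:tau}
T_j(s):=\int_{\Omega_j}\psi(h_j-s)\dl_j\quad(s\ge0),\qquad \tau_i:=\inf\{s\ge0\mid T_j(s)\le f_i\}\in[0,\infty].
\end{equation}
Every feasible $u$ vanishes a.e.\ outside $S_1\times S_2$. Thus $h_i$ is the slope of $\Phi$ at the density that results from spreading the mass at a point evenly over $S_j$. The function $\tau_i$ is large where $f_i$ is small compared with the upper tail of the \emph{other} marginal. It is a truncated, cost-free version of the generalized $c$-transform of \cite{DMG}, applied to $h_j$.

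\subsection{Contribution and Organization}

Section~\ref{sec:young} collects facts on Young's functions and introduces a class of \emph{regular} ones. It contains $t^p\log^\beta t$ for $p>1$, $t\log^\beta t$ for $\beta\ge1$, and $\exp(t^\beta)$ for $0<\beta\le1$.

Section~\ref{sec:existence} treats arbitrary Young's functions. Theorem~\ref{thm:primal} strengthens the conclusion $u\in L^\Phi$ of \cite[Theorem~3.4]{LM} to the pointwise bound $u\le C(1+f_1\oplus f_2)$ whenever $\Psi$ has the $\Delta_2$-property, and Example~\ref{ex:delta2} shows that this property is necessary. Theorem~\ref{thm:general} extends dual attainment to all Young's functions and replaces the lower bound on $f_i$ by a weak-type bound on $1/f_i$.

The main result is Theorem~\ref{thm:main} in Section~\ref{sec:exact}. For regular $\Phi$ it states that
\[
\eqref{D}\text{ has a solution in }L^\Psi(\lambda_1)\times L^\Psi(\lambda_2)\quad\Longleftrightarrow\quad h_i\in L^1(\mu_i)\text{ and }\tau_i\in L^\Psi(\lambda_i),\ i=1,2.
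\]
In this case \eqref{P} is solvable, and every dual solution has the form
\[
\alpha_i=\gamma(h_i-\tau_i)+\text{a bounded function}\qquad\text{on }S_i .
\]
This yields upper and lower bounds for the optimal plan. Corollary~\ref{cor:Lp} specializes the result to $L^p$ regularization and shows that the weak-type bound is optimal there. Examples~\ref{ex:slow} and~\ref{ex:fast} show that the formula fails for $t\log^\beta t$ with $0<\beta<1$ and for $\exp(t^\beta)$ with $\beta>1$.

\section{Young's functions and Orlicz spaces}\label{sec:young}

We refer to \cite{BS} for the standard facts recalled here.

\begin{definition}\label{def:young}
Let $\varphi:[0,\infty)\to[0,\infty)$ be non-decreasing, left-continuous and unbounded, with $\varphi(0)=0$. Then $\Phi(r):=\int_0^r\varphi$ is called a (finite, superlinear) \emph{Young's function}. For $t\in\R$ let $\psi(t):=\inf\{r\ge0\mid\varphi(r)\ge t\}$. The \emph{complementary function} is $\Psi(t):=\int_0^t\psi$.
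\end{definition}

The function $\psi$ is finite, non-decreasing, left-continuous and unbounded. Both $\psi$ and $\Psi$ vanish on $(-\infty,0]$. Young's inequality says that
\[
G(r,t):=\Phi(r)+\Psi(t)-rt\ge0\qquad(r\ge0,\ t\in\R),
\]
and
\begin{equation}\label{eq:subdiff}
G(r,t)=0\iff t\in\partial\Phi(r)\iff\psi(t)\le r\le\psi(t+).
\end{equation}
Here $\partial\Phi(r)=[\varphi(r),\varphi(r+)]$ for $r>0$ and $\partial\Phi(0)=(-\infty,\varphi(0+)]$. In particular,
\begin{equation}\label{eq:inverse}
\psi(\varphi(r))\le r\le\psi(\varphi(r)+1),\qquad \psi(t)<r\Rightarrow t\le\varphi(r),\qquad \psi(t)>r\Rightarrow t>\varphi(r),
\end{equation}
and for $r,t\ge0$ we have
\begin{equation}\label{eq:elementary}
\Psi(\varphi(r))\le r\varphi(r),\qquad\Phi(\psi(t))\le t\psi(t),\qquad\tfrac t2\psi(\tfrac t2)\le\Psi(t)\le t\psi(t).
\end{equation}
For a Young's function $\Theta$ and a finite measure $\nu$, the \emph{Orlicz space} $L^\Theta(\nu)$ consists of the measurable $v$ with $\Theta(\varepsilon|v|)\in L^1(\nu)$ for some $\varepsilon>0$. We say that $\Theta$ has the \emph{$\Delta_2$-property} if $\Theta(2t)\le C\Theta(t)$ for large $t$.

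The next definition ensures that averaging translates of $\psi$ has the same effect as a bounded shift of the argument. In all examples, $d$ is the derivative of $\psi$.

\begin{definition}[Regular Young's functions]\label{def:regular}
Let $w:[0,\infty)\to[1,\infty)$ be non-decreasing, and put $w(\infty):=\infty$. We call $\Phi$ \emph{regular with weight $w$} if there are $t_0,C_0>0$ and $d:[t_0,\infty)\to(0,\infty)$ such that, for all $t\ge t_0$ and $s\ge0$,
\begin{gather}
w(2s)\le C_0w(s),\qquad w(s)\le C_0(1+\Psi(s)),\qquad d(t)\le C_0\psi(t),\tag{R0}\label{R0}\\
\psi(t)-\psi(t-s)\le C_0\,d(t)\,w(s),\tag{R1}\label{R1}\\
\psi(t+s)-\psi(t)\le C_0\,d(t)\big(1+\Psi(s+t_0)\big),\tag{R2}\label{R2}
\end{gather}
and such that
\begin{equation}
\lim_{s\to\infty}\ \inf_{t\ge t_0}\frac{\psi(t+s)-\psi(t)}{d(t)}=\infty.\tag{R3}\label{R3}
\end{equation}
\end{definition}

By \eqref{R0}, integrability of $w(|v|)$ is not affected by multiplying $v$ by a positive constant or by adding a bounded function to $v$, and it holds for all $v\in L^\Psi$.

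\begin{lemma}\label{lem:regular}
Let $\psi$ be continuously differentiable with $\psi'>0$ on $[t_1,\infty)$, where $t_1>0$.
\begin{enumerate}[i)]
\item If $\psi'(t')\asymp\psi'(t)$ for $t_1\le t\le t'\le2t$ and $\inf_{t\ge t_1}t\psi'(t)>0$, then $\Phi$ is regular with weight $1+\Psi$. If in addition $\psi(t)\le Ct\psi'(t)$ for $t\ge t_1$, then $\Phi$ is regular with weight $w(s)=1+s$.
\item If $\psi'$ is non-decreasing and log-concave on $[t_1,\infty)$, then $\Phi$ is regular with weight $w(s)=1+s$.
\end{enumerate}
\end{lemma}

The proof is deferred to Appendix~\ref{app}.

\begin{example}\label{ex:regular}
Only the values of $\varphi(r)$ for large $r$ matter in Lemma~\ref{lem:regular}. For $t=\varphi(r)$ we have $t\psi'(t)=\varphi(r)/\varphi'(r)$.
\begin{enumerate}[i)]
\item Let $\varphi$ be continuously differentiable with $r\varphi'(r)\asymp\varphi(r)$ for large $r$. Then $t\psi'(t)\asymp\psi(t)$, hence $\psi(2t)\asymp\psi(t)$, and $\Phi$ is regular with weight $1+s$. This covers $r^p\log^\beta r$ for $p>1$ and $\beta\in\R$. It also covers $\max(r^2,r^3)$, the obstruction in \cite[Remark~3.14]{LM}.
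\item For $r\log^\beta r$ with $\beta\ge1$ we have $\varphi(r)=P(\log r)$, where $P(L)=L^\beta+\beta L^{\beta-1}$. The derivative of $\log\psi'$ at $t=P(L)$ is $1/P'(L)-P''(L)/P'(L)^2$. This is positive and non-increasing for large $L$, so $\Phi$ is regular with weight $1+s$.
\item For $\exp(r^\beta)$ with $0<\beta\le1$ we have $t\psi'(t)\asymp(\log t)^{1/\beta-1}$. So $\Phi$ is regular with weight $1+\Psi$.
\end{enumerate}
\end{example}

Regularity will be used through the following statements.

\begin{lemma}\label{lem:average}
Let $\Phi$ be regular with weight $w$. Let $(X,\nu)$ be a measure space of mass $m\in(0,\infty)$ and let $v:X\to\R$ be measurable.
\begin{enumerate}[i)]
\item If $v\ge0$, $w(v)\in L^1(\nu)$ and $\nu(E)>0$, then there is $R>0$ with
\[
\nu(E)\psi(t+R)+\int_{X\setminus E}\psi(t-v)\bd\nu>m\psi(t+1)\qquad\text{for all }t\ge t_0.
\]
\item If $\Psi(v-M)\in L^1(\nu)$ for some $M\ge0$, then there is $R>0$ with
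\[
\int_X\psi(t+v)\bd\nu<m\psi(t+R)\qquad\text{for all }t\ge0.
\]
\item For each $R>0$ there is $C$ with $\psi(t+R)\le C\psi(t)$ for all $t\ge t_0$. Moreover, there is $R_0>0$ with $\psi(t+R_0)>\psi(t)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) By \eqref{R1} and \eqref{R2}, the left-hand side minus the right-hand side is at least
\[
\nu(E)\big(\psi(t+R)-\psi(t)\big)-C_0d(t)\Big(\int_Xw(v)\bd\nu+m+m\Psi(1+t_0)\Big).
\]
By \eqref{R3}, this is positive for all $t\ge t_0$ once $R$ is large.

ii) Put $t':=t+M+t_0$ and $\sigma:=(v-M-t_0)_+$. Then $t+v\le t'+\sigma$, and $\Psi(\sigma+t_0)=\Psi(\max(v-M,t_0))$ is integrable. So \eqref{R2} bounds the integral by $m\psi(t')+Cd(t')$. By \eqref{R3}, this is less than $m\psi(t'+R')$ for some $R'$ independent of $t$.

iii) The first claim follows from \eqref{R2} and $d\le C_0\psi$. The second follows from \eqref{R3} for $t\ge t_0$, and from the unboundedness of $\psi$ for $0\le t\le t_0$.
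\end{proof}

We also record some properties of the functions in \eqref{eq:tau}. They hold for every $\Phi$.

\begin{lemma}\label{lem:tau}
The function $T_j$ is finite, non-increasing and right-continuous, and it tends to $0$ at infinity. For $s\ge0$ we have $\{\tau_i>s\}=\{f_i<T_j(s)\}$. In particular, $T_j(\tau_i)\le f_i$ wherever $\tau_i<\infty$. Moreover,
\[
\int_{\Omega_i}\tau_i\bd\mu_i\le m_i\int_{\Omega_j}\Psi(h_j)\dl_j\le\int_{\Omega_j}h_j\bd\mu_j .
\]
\end{lemma}
\begin{proof}
We have $\psi(h_j-s)\le\rho_j\in L^1(\lambda_j)$, and $\psi$ is left-continuous. Dominated convergence gives the properties of $T_j$, and these give the description of $\{\tau_i>s\}$. Hence $\mu_i(\tau_i>s)\le m_iT_j(s)$. Integrating over $s$ yields the first inequality. The second follows from $\Psi(h_j)\le\rho_jh_j$.
\end{proof}

\section{Existence of Solutions}\label{sec:existence}

Replacing $(c,\alpha_1,\alpha_2)$ by $(c/\gamma+k,\alpha_1/\gamma+k,\alpha_2/\gamma)$ with a suitable constant $k$ reduces all our statements to the case
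\begin{equation}\label{eq:normal}
\gamma=1,\qquad1\le c\le K .
\end{equation}
We use this normalization in all lemmas, propositions and proofs, and then denote the dual variables by $a_i$.

The first two results are of a known type, compare \cite[Theorem~3.1]{LM} and \cite{Leo01,Leo08,Nutz}. We prove them because we assume neither a topology on $\Omega_i$ nor smoothness or strict convexity of $\Phi$.

\begin{theorem}[Strong duality]\label{thm:duality}
The values of \eqref{P} and \eqref{D} agree, and the latter does not change if only bounded pairs are admitted. If the value is finite, then \eqref{P} has a solution. A feasible $u$ with $J(u)<\infty$ and an admissible pair $(\alpha_1,\alpha_2)$ are both solutions if and only if
\begin{equation}\label{eq:opt}
\alpha_1\oplus\alpha_2-c\in\gamma\,\partial\Phi(u)
\end{equation}
holds $\lambda$-a.e.\ on $\Omega$.
\end{theorem}
\begin{proof}
For $(g_1,g_2)\in L^1(\lambda_1)\times L^1(\lambda_2)$, let $V(g_1,g_2)\in[0,\infty]$ be the infimum of $J$ over all $u\ge0$ with marginals $g_1,g_2$. The function $V$ is convex and $V(0,0)=0$. The sets $\{u\ge0\mid J(u)\le r\}$ are convex, closed and bounded in $L^1(\lambda)$, and uniformly integrable by superlinearity. So they are weakly compact. The marginal map is weakly continuous. Hence the infimum is attained when it is finite, and the sublevel sets of $V$ are weakly compact. In particular, $V$ is lower semi-continuous.

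For bounded $a_1,a_2$ and $z:=a_1\oplus a_2-c$ we have
\[
V^*(a_1,a_2)=\sup_{0\le u\in L^1(\lambda)}\int_\Omega zu-\Phi(u)\dl=\int_\Omega\Psi(z)\dl,
\]
with the supremum attained at $u=\psi(z)$. By the Fenchel--Moreau theorem, $V(f_1,f_2)$ is the supremum of $D$ over bounded pairs. Finally, if $u$ is feasible with $J(u)<\infty$ and $(a_1,a_2)$ is admissible, then $uz\in L^1(\lambda)$ and
\begin{equation}\label{eq:gap}
J(u)-D(a_1,a_2)=\int_\Omega G(u,z)\dl\ge0.
\end{equation}
Together with \eqref{eq:subdiff}, this proves the remaining claims.
\end{proof}

Let $u$ solve \eqref{P}. We call measurable functions $a_i:S_i\to\R$ \emph{potentials} of $u$ if they satisfy \eqref{eq:opt} a.e.\ on $S_1\times S_2$. No integrability is required. Every solution of \eqref{D} restricts to a pair of potentials. The next proof passes to the limit in sums $a_1^n\oplus a_2^n$, an idea from the theory of Schr\"odinger systems \cite{RT} that is used for the quadratic penalty in \cite{Nutz}.

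\begin{proposition}\label{prop:potentials}
Every solution $u$ of \eqref{P} has potentials.
\end{proposition}
\begin{proof}
Let $(a_1^n,a_2^n)$ be a maximizing sequence of bounded pairs and put $z^n:=a_1^n\oplus a_2^n-c$. By \eqref{eq:gap} we may assume that $G(u,z^n)\to0$ on a set $Z$ of full measure. The function $G(r,\cdot)$ is convex and non-negative with zero set $\partial\Phi(r)$. Therefore
\begin{equation}\label{eq:dist}
\dist(z^n,\partial\Phi(u))\to0\qquad\text{on }Z.
\end{equation}
So $(z^n)$ is bounded above at each point of $Z$, and bounded at each point of $Z_+:=Z\cap\{u>0\}$.

By Fubini's theorem there is $(x_0,y_0)\in Z_+$ such that both sections of $Z$ through this point have full measure. Adding opposite constants to $a_1^n$ and $a_2^n$, we arrange that $a_1^n(x_0)=0$. Then $(a_2^n(y_0))$ is bounded. The two sections now show that $(a_1^n(x))$ and $(a_2^n(y))$ are bounded above for a.e.\ $x$ and a.e.\ $y$. For a.e.\ $x\in S_1$, the section of $Z_+$ at $x$ has positive measure, so it contains a point $y$ at which $(a_2^n(y))$ is bounded above. Hence $(a_1^n(x))$ is bounded below. The same argument applies on $S_2$.

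Thus $\omega_i:=1+\sup_n|a_i^n|$ is finite a.e.\ on $S_i$, and $(a_1^n/\omega_1,a_2^n/\omega_2)$ is bounded in $L^2(S_1)\times L^2(S_2)$. By weak compactness and Mazur's lemma, suitable convex combinations of the tails of $(a_1^n,a_2^n)$ converge a.e.\ on $S_1$ and $S_2$ to real-valued functions $a_1,a_2$. These are potentials by \eqref{eq:dist}, because each $\partial\Phi(r)$ is a closed interval.
\end{proof}

By \eqref{eq:subdiff} and \eqref{eq:normal}, wherever \eqref{eq:opt} holds we have
\begin{equation}\label{eq:sandwich}
\psi(a_1\oplus a_2-K)\le u\le\psi(a_1\oplus a_2).
\end{equation}
Integrating, we see that potentials satisfy
\begin{equation}\label{eq:marg}
\int_{S_j}\psi(a_i(x)+a_j-K)\dl_j\le f_i(x)\le\int_{S_j}\psi(a_i(x)+a_j)\dl_j\qquad\text{for a.e.\ }x\in S_i.
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $a_1,a_2$ be potentials and let $\theta>1$. There is $C\ge0$ such that, for $i=1,2$ and all $s\ge0$,
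\begin{align}
a_i&\le\varphi(\theta\rho_i)+C&&\text{a.e.\ on }S_i,\label{eq:upper}\\
f_i&\le\frac{\theta}{m_i}\,\mu_j\big(\varphi(\theta\rho_j)>s\big)&&\text{a.e.\ on }\{a_i\le-s-C\}.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
Choose $M\ge0$ with $\lambda_j(a_j\ge-M)>m_j/\theta$ for both values of $j$. The left inequality in \eqref{eq:marg} gives $\psi(a_i-M-K)<\theta\rho_i$. By \eqref{eq:inverse}, this proves \eqref{eq:upper} with $C=M+K$. If $a_i(x)\le-s-C$, the right inequality in \eqref{eq:marg} then gives $f_i(x)\le\int\psi(\varphi(\theta\rho_j)-s)\dl_j$. The integrand is at most $\theta\rho_j$, and it vanishes unless $\varphi(\theta\rho_j)>s$.
\end{proof}

\subsection{Existence and domination for the primal problem}

The product $f_1\otimes f_2$ may have infinite energy. The next lemma shows that it is enough to accommodate the upper tail of each marginal separately. Inequality \eqref{eq:cut} in its proof is the classical condition of Kellerer \cite{Kellerer} and Strassen \cite{Strassen} for the existence of a dominated coupling.

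\begin{lemma}\label{lem:feasible}
Suppose that there are $L>0$ and measurable $k_1,k_2:\Omega\to[0,\infty)$ such that, for $j=1,2$,
\[
\Phi(k_j)\in L^1(\lambda),\qquad\int_{\Omega_i}k_j\dl_i\ge f_j\ \text{ a.e.\ on }\{f_j>L\},\qquad\int_{\Omega_j}k_j\dl_j\le f_i\ \text{ a.e.\ on }\Omega_i.
\]
Then \eqref{P} has a solution.
\end{lemma}
\begin{proof}
Choose $\kappa>0$ such that $\mu_i(A)>1/2$ implies $\lambda_i(A)\ge\kappa$, and put $k:=\max(k_1,k_2,L/\kappa)$. Both $k$ and $\Phi(k)$ are integrable. We claim that
\begin{equation}\label{eq:cut}
\mu_1(A)+\mu_2(B)-1\le\int_{A\times B}k\dl
\end{equation}
for all measurable $A\subset\Omega_1$ and $B\subset\Omega_2$. If the left-hand side is positive, we may assume by symmetry that $\mu_1(A)>1/2$. With $B':=B\cap\{f_2>L\}$ we have
\[
\int_{A\times B'}k_2\dl\ge\mu_2(B')-\mu_1(\Omega_1\setminus A),\qquad\int_{A\times(B\setminus B')}\frac L\kappa\dl\ge\mu_2(B\setminus B').
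\]
Adding these proves \eqref{eq:cut}.

Now let $|a_i|\le N$. Apply \eqref{eq:cut} to $A=\{a_1>t\}$ and $B=\{a_2>-t\}$, and integrate over $t\in[-N,N]$. With Young's inequality we obtain
\[
\sum_{i=1}^2\int a_i\bd\mu_i\le\int_\Omega k\,(a_1\oplus a_2)_+\dl\le\int_\Omega Kk+\Phi(k)+\Psi(a_1\oplus a_2-c)\dl .
\]
So $D$ is bounded above on bounded pairs, and Theorem~\ref{thm:duality} applies.
\end{proof}

\begin{theorem}[Domination of optimal plans]\label{thm:primal}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[i)]
\item If \eqref{P} has a solution, then $\Phi(\rho_i)\in L^1(\lambda_i)$ for $i=1,2$. Conversely, \eqref{P} has a solution if
\begin{equation}\label{eq:theta}
\Phi(\theta\rho_i)\in L^1(\lambda_i),\quad i=1,2,\qquad\text{for some }\theta>1.
\end{equation}
\item If $\Psi$ has the $\Delta_2$-property, then every solution $u$ of \eqref{P} satisfies
\begin{equation}\label{eq:dom}
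u\le C(1+f_1\oplus f_2)\qquad\text{a.e.}
\end{equation}
Consequently, for every Young's function $\Theta$ we have $u\in L^\Theta(\lambda)$ if and only if $f_i\in L^\Theta(\lambda_i)$ for $i=1,2$. The same holds for $L^\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Since $\rho_i$ is the mean of $u$ over $S_j$, the first claim is Jensen's inequality. For the second, choose $\varepsilon>0$ such that $E_i:=\{f_i\ge\varepsilon\}$ satisfies $\theta\lambda_i(E_i)\ge m_i$ for $i=1,2$. Choose $L$ such that $\theta\mu_j(f_j>L)\le\varepsilon m_i$ for $j=1,2$. Then $k_j:=\theta\rho_j\1_{\{f_j>L\}}\1_{E_i}$ satisfies the hypotheses of Lemma~\ref{lem:feasible}.

ii) For large $t$ we have $t\psi(3t)\le\Psi(4t)\le C\Psi(t)\le Ct\psi(t)$. Hence $\psi(3t)\le C_1(1+\psi(t))$ for all $t$. Take potentials of $u$. By \eqref{eq:sandwich}, \eqref{eq:upper} and \eqref{eq:inverse},
\[
u\le\psi\big(3\max\{\varphi(2\rho_1),\varphi(2\rho_2),C\}\big)\le C_1\big(1+\psi(C)+2\rho_1\oplus2\rho_2\big).
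\]
This is \eqref{eq:dom}. It gives one implication of the last assertion, and Jensen's inequality gives the other.
\end{proof}

If $\Phi$ has the $\Delta_2$-property, then \eqref{eq:theta} just says that $f_i\in L^\Phi(\lambda_i)$. The hypothesis on $\Psi$ in part ii) cannot be weakened.

\begin{example}\label{ex:delta2}
Suppose that $\Psi$ lacks the $\Delta_2$-property. Then $\psi(2t)/\psi(3t/2)$ is unbounded as $t\to\infty$, since otherwise iteration would give $\psi(2t)\le C\psi(t)$ for large $t$. Choose $t_n>0$ with $t_{n+1}\ge2t_n$ and $\psi(2t_n)\ge n(1+\psi(3t_n/2))$. Choose disjoint intervals $A_n\subset[0,1]$ of lengths $\varepsilon_n>0$ with $\sum_n\varepsilon_n(1+t_n)\psi(2t_n)<\infty$. Put $a:=\sum_nt_n\1_{A_n}$ and $u:=\psi(a\oplus a)$. Then $u$ and $(a\oplus a)u$ are integrable on $[0,1]^2$, and so is $\Phi(u)$ by \eqref{eq:elementary}.

Let $\lambda_1=\lambda_2$ be the multiple of Lebesgue measure for which $\int u\dl=1$, and let $f_1=f_2$ be the marginals of $u$. By Theorem~\ref{thm:duality}, $u$ solves \eqref{P} for $c=0$ and $\gamma=1$. On $A_n$ we have
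\[
f_i\le C\Big(\psi(3t_n/2)+\sum_{k\ge n}\varepsilon_k\psi(2t_k)\Big),
\]
whereas $u=\psi(2t_n)$ on $A_n\times A_n$. So \eqref{eq:dom} fails.
\end{example}

\subsection{Existence for the dual problem with arbitrary Young's functions}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} and \eqref{eq:theta} hold, and let $f_i>0$ $\lambda_i$-a.e.\ for $i=1,2$. Then \eqref{D} has a solution. If moreover there are $\eta,B>0$ with
\begin{equation}\label{eq:weak}
\Psi(\eta/r)\,\lambda_i(f_i\le r)\le B\qquad\text{for all }r>0\text{ and }i=1,2,
\end{equation}
then every solution belongs to $L^\Psi(\lambda_1)\times L^\Psi(\lambda_2)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:primal} and Proposition~\ref{prop:potentials}, \eqref{P} has a solution with potentials. Let $a_1,a_2$ be any such potentials. Fix $\theta'\in(1,\theta)$ and put $g_i:=\varphi(\theta'\rho_i)$. Then $(\theta-\theta')\rho_ig_i\le\Phi(\theta\rho_i)$ and $\Psi(g_i)\le\theta'\rho_ig_i$. Hence $g_i\in L^1(\mu_i)\cap L^\Psi(\lambda_i)$. By Lemma~\ref{lem:apriori}, applied with $\theta'$, the same holds for $(a_i)_+$.

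For the negative parts it suffices to consider $i=1$. With the constant $C$ of Lemma~\ref{lem:apriori}, put
\[
v:=(-a_1-C)_+,\qquad N(s):=\frac{\theta'}{m_1}\mu_2(g_2>s),\qquad I:=1+\int_0^\infty N(s)\bd s<\infty.
\]
By \eqref{eq:lower}, $\{v>s\}\subset\{f_1\le N(s)\}$ up to a null set. So $\mu_1(v>s)\le m_1N(s)$, and $v\in L^1(\mu_1)$. Thus $(a_1,a_2)$ is admissible, and it solves \eqref{D} by Theorem~\ref{thm:duality}.

Now assume \eqref{eq:weak} and let $\varepsilon:=\eta/(2I)$. Since $N$ is non-increasing, $sN(s)\le I$. If $r:=N(s)>0$, then $\eta/(2r)\ge\varepsilon s$, and \eqref{eq:elementary} gives $\Psi(\eta/r)\ge\frac{\eta}{2r}\psi(\varepsilon s)$. Therefore
\[
\psi(\varepsilon s)\,\lambda_1(v>s)\le\frac{2B}{\eta}N(s).
\]
This also holds if $N(s)=0$, because then $\lambda_1(v>s)=0$. We conclude that
\[
\int_{\Omega_1}\Psi(\varepsilon v)\dl_1=\varepsilon\int_0^\infty\psi(\varepsilon s)\,\lambda_1(v>s)\bd s\le B .\qedhere
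\]
\end{proof}

Condition \eqref{eq:weak} says that $1/f_i$ belongs to the weak Orlicz space of $\Psi$. It holds whenever $f_i$ is bounded away from zero. Hence Theorem~\ref{thm:general} contains the attainment results \cite[Proposition~3.12 and Theorem~3.13]{LM}.

\section{An Exact Criterion for Dual Attainment}\label{sec:exact}

Condition \eqref{eq:weak} treats the two marginals separately. To capture their interaction, we have to remove the factor $\theta$ from Lemma~\ref{lem:apriori}. The difficulty is that the estimates are circular. A sharp upper bound for $a_2$ requires integrability of $(a_1)_-$, while the size of $(a_1)_-$ is determined by the large values of $a_2$. We proceed in two steps.
\begin{enumerate}
\item We show that the positive and negative parts of every dual solution dominate $h_i$ and $\tau_i$, up to constants.
\item We build a barrier from $h_2$ and $\tau_1$ and compare it with the potentials by a mass balance. This gives the reverse inequalities without any prior integrability of the potentials.
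\end{enumerate}

\subsection{Regular Young's functions}

\begin{lemma}\label{lem:necessary}
Let $\Phi$ be regular and let $(a_1,a_2)$ solve \eqref{D}. Then $h_i\le(a_i)_++C$ and $\tau_i\le(a_i)_-+C$ a.e.\ on $\Omega_i$ for $i=1,2$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:duality}, \eqref{P} has a solution $u$, and \eqref{eq:sandwich} holds a.e.\ on $\Omega$. The function $\Psi(a_1\oplus a_2-K)$ is integrable. By Fubini's theorem, $\Psi(a_1-M)\in L^1(\lambda_1)$ for some $M\ge0$. Now \eqref{eq:marg} and Lemma~\ref{lem:average}\,ii) give
\[
m_1\rho_2(y)\le\int_{S_1}\psi\big(a_2(y)_++a_1\big)\dl_1<m_1\psi\big(a_2(y)_++R\big)\qquad\text{for a.e.\ }y\in S_2.
\]
By \eqref{eq:inverse}, $h_2\le(a_2)_++R$ a.e.\ on $S_2$. This also holds outside $S_2$, where $h_2=0$.

For $x\in\Omega_1$ put $s:=a_1(x)_-+R+K$. For a.e.\ $x$ we have, a.e.\ on $\Omega_2$,
\[
\psi(h_2-s)\le\psi\big((a_2)_+-a_1(x)_--K\big)\le\psi\big(a_1(x)+a_2-K\big)\le u(x,\cdot).
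\]
In the middle inequality we used that its left-hand side vanishes where $a_2\le0$. Integration gives $T_2(s)\le f_1(x)$, that is, $\tau_1(x)\le s$. Exchanging the indices completes the proof.
\end{proof}

The next proof is a comparison argument. Comparison principles for Kantorovich and entropic potentials are proved by L\'eger and Sylvestre \cite{LS}. The point here is the choice of the barrier.

\begin{lemma}\label{lem:barrier}
Let $\Phi$ be regular with weight $w$ and let $w(\tau_1)\in L^1(\lambda_1)$. Let $a_1,a_2$ be potentials of a solution $u$ of \eqref{P}. Then
\[
a_2\le h_2+C\ \text{ a.e.\ on }S_2,\qquad a_1\ge-\tau_1-C\ \text{ a.e.\ on }S_1.
\]
The same holds with the indices exchanged.
\end{lemma}
\begin{proof}
\emph{The barrier.} Choose $M\ge0$ such that $E:=\{a_1\ge-M\}\subset S_1$ has positive measure. Let $R$ be given by Lemma~\ref{lem:average}\,i) for $X=S_1$, this set $E$, and $v=\tau_1+K$. Where $h_2<t_0$ we have $\rho_2\le\psi(t_0+1)$. So by \eqref{eq:upper} there is $M'$ with $a_2\le M'$ a.e.\ on $S_2\cap\{h_2<t_0\}$. Put $N:=\max(M',R+M+K)$ and
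\[
b_1:=\begin{cases}-M&\text{on }E,\\-\tau_1-N&\text{on }S_1\setminus E,\end{cases}\qquad b_2:=h_2+N,\qquad\hat u:=\psi(b_1\oplus b_2-c).
\]
The constant $N$ cancels in $b_1\oplus b_2$ on $(S_1\setminus E)\times S_2$. Hence Lemma~\ref{lem:tau} gives
\begin{equation}\label{eq:rows}
\int_{S_2}\hat u\dl_2\le T_2(\tau_1)\le f_1\qquad\text{on }S_1\setminus E.
\end{equation}
If $y\in S_2$ and $t:=h_2(y)\ge t_0$, the choice of $R$ and \eqref{eq:inverse} give
\begin{equation}\label{eq:columns}
\int_{S_1}\hat u(\cdot,y)\dl_1\ge\lambda_1(E)\psi(t+R)+\int_{S_1\setminus E}\psi(t-\tau_1-K)\dl_1>m_1\psi(t+1)\ge f_2(y).
\end{equation}

\emph{Comparison.} Let $A:=\{a_1<b_1\}$ and $B:=\{a_2>b_2\}$. Denote their complements in $S_1$ and $S_2$ by $A'$ and $B'$. Then $A\subset S_1\setminus E$, and $B\subset\{h_2\ge t_0\}$ up to a null set. We have $a_1\oplus a_2>b_1\oplus b_2$ on $A'\times B$ and $a_1\oplus a_2<b_1\oplus b_2$ on $A\times B'$. Since these inequalities are strict, \eqref{eq:opt} and \eqref{eq:subdiff} imply
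\[
u\ge\hat u\ \text{ a.e.\ on }A'\times B,\qquad u\le\hat u\ \text{ a.e.\ on }A\times B'.
\]
By \eqref{eq:rows}, $\hat u$ is integrable over $A\times S_2$. Therefore
\begin{align*}
\mu_2(B)-\mu_1(A)&=\int_{A'\times B}u\dl-\int_{A\times B'}u\dl\\
&\ge\int_{A'\times B}\hat u\dl-\int_{A\times B'}\hat u\dl=\int_{S_1\times B}\hat u\dl-\int_{A\times S_2}\hat u\dl .
\end{align*}
If $\lambda_2(B)>0$, then the last expression is strictly larger than $\mu_2(B)-\mu_1(A)$, by \eqref{eq:rows} and \eqref{eq:columns}. This is impossible. Hence $a_2\le h_2+N$ a.e.\ on $S_2$.

\emph{The lower bound.} Let $R_0$ be as in Lemma~\ref{lem:average}\,iii). Let $x\in S_1$ satisfy \eqref{eq:marg}, and put $s:=-a_1(x)-N$. If $s\ge R_0$, the bound just proved gives
\[
0<f_1(x)\le T_2(s)<T_2(s-R_0).
\]
The last inequality holds because the integrand of $T_2(s)$ increases strictly wherever it is positive. By Lemma~\ref{lem:tau}, $\tau_1(x)>s-R_0$. This is trivially true if $s<R_0$. Thus $a_1\ge-\tau_1-N-R_0$ a.e.\ on $S_1$.
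\end{proof}

We can now prove the main result. It assumes neither \eqref{eq:theta} nor finiteness of \eqref{P}.

\begin{theorem}[Existence and form of the solutions]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\Phi$ be regular with weight $w$. The following are equivalent.
\begin{enumerate}[(a)]
\item Problem \eqref{D} has a solution with $w((\alpha_i)_-)\in L^1(\lambda_i)$ for $i=1,2$.
\item $h_i\in L^1(\mu_i)$ and $w(\tau_i)\in L^1(\lambda_i)$ for $i=1,2$.
\end{enumerate}
In this case \eqref{P} has a solution, and \eqref{D} has a solution with $\alpha_i$ constant outside $S_i$. For all solutions $(\alpha_1,\alpha_2)$ of \eqref{D} and $u$ of \eqref{P} there is $C$ such that
\begin{equation}\label{eq:formula}
\big|(\alpha_i)_+-\gamma h_i\big|+\big|(\alpha_i)_--\gamma\tau_i\big|\le C\qquad\text{a.e.\ on }S_i,\ i=1,2,
\end{equation}
and, with $H:=(h_1-\tau_1)\oplus(h_2-\tau_2)$,
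\begin{equation}\label{eq:plan}
\psi(H-C)\le u\le\psi(H+C)\qquad\text{a.e.\ on }S_1\times S_2.
\end{equation}
Furthermore, \eqref{D} has a solution in $L^\Psi(\lambda_1)\times L^\Psi(\lambda_2)$ if and only if
\begin{equation}\label{eq:criterion}
h_i\in L^1(\mu_i)\quad\text{and}\quad\tau_i\in L^\Psi(\lambda_i)\qquad\text{for }i=1,2.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:necessary} shows that (a) implies (b), and that \eqref{eq:criterion} is necessary for a solution in $L^\Psi$. From now on assume (b).

\emph{Primal existence.} We construct the function $k_2$ of Lemma~\ref{lem:feasible} for all large $L$. The construction of $k_1$ is symmetric. Choose $\varepsilon>0$ such that $E:=\{f_1\ge\varepsilon\}$ has positive measure. Let $R$ be given by Lemma~\ref{lem:average}\,i) for $X=S_1$, this set $E$, and $v=\tau_1$. Let $L$ be so large that $h_2\ge t_0$ on $F:=\{f_2>L\}$, and put
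\[
k_2(x,y):=\begin{cases}\psi(h_2(y)+R)&\text{on }E\times F,\\ \psi(h_2(y)-\tau_1(x))&\text{on }(S_1\setminus E)\times F,\\ 0&\text{elsewhere.}\end{cases}
\]
On $F$ we have $\int k_2\dl_1\ge m_1\psi(h_2+1)\ge f_2$. By Lemma~\ref{lem:average}\,iii), $\psi(h_2+R)\le C\psi(h_2)\le C\rho_2$ on $F$, with $C$ independent of $L$. So \eqref{eq:elementary} gives $\Phi(k_2)\le C(h_2+R)\rho_2$, which is integrable by (b). On $S_1\setminus E$ we have $\int k_2\dl_2\le T_2(\tau_1)\le f_1$. On $E$ we have $\int k_2\dl_2\le C\mu_2(F)/m_1\le\varepsilon\le f_1$ once $L$ is large. Hence \eqref{P} has a solution $u$.

\emph{Dual existence.} Let $a_1,a_2$ be potentials of $u$. Lemma~\ref{lem:barrier} gives
\begin{equation}\label{eq:twosided}
-\tau_i-C\le a_i\le h_i+C\qquad\text{a.e.\ on }S_i,\ i=1,2.
\end{equation}
So $a_i\in L^1(\mu_i)$ by (b) and Lemma~\ref{lem:tau}.

It remains to extend the potentials. Suppose that $\lambda_i(\Omega_i\setminus S_i)>0$. Since $\tau_i$ is finite a.e., we have $T_j(s)=0$ for some $s$. Then $h_j$ is essentially bounded, and so $a_j$ is essentially bounded above. We may therefore extend $a_1$ and $a_2$ by a negative constant in such a way that $a_1\oplus a_2-c\le0$ a.e.\ outside $S_1\times S_2$. There $u=0$, so \eqref{eq:opt} holds a.e.\ on $\Omega$. By Theorem~\ref{thm:duality}, the extended pair solves \eqref{D}, and it satisfies (a) by \eqref{eq:twosided}.

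Condition \eqref{eq:criterion} implies (b) by \eqref{R0}, and it implies $h_i\in L^\Psi(\lambda_i)$ by Lemma~\ref{lem:tau}. So under \eqref{eq:criterion} the solution just constructed lies in $L^\Psi(\lambda_1)\times L^\Psi(\lambda_2)$.

\emph{The pointwise bounds.} An arbitrary solution of \eqref{D} restricts to potentials of every solution of \eqref{P}. It therefore satisfies \eqref{eq:twosided}. Together with Lemma~\ref{lem:necessary} this proves \eqref{eq:formula}. Inserting \eqref{eq:formula} into \eqref{eq:sandwich} proves \eqref{eq:plan}.
\end{proof}

\begin{remark}
For regular $\Phi$, attainment in $L^\Psi$ for one bounded cost and one $\gamma$ thus implies attainment for all of them. If $f_1$ vanishes on a set of positive $\lambda_1$-measure, then \eqref{eq:criterion} forces $f_2$ to be bounded. For $\Phi(t)=t^2/2$, estimate \eqref{eq:plan} says that the optimal density differs from the explicit function $H_+$ by a bounded function on $S_1\times S_2$.
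\end{remark}

\subsection{The case of \texorpdfstring{$L^p$}{Lp} regularization}

Let $\Phi(t)=t^p/p$ with $1<p<\infty$, and let $1/p+1/q=1$. Then
\[
h_i=(f_i/m_j)^{p-1},\qquad T_j(s)=\int_{\Omega_j}\big((f_j/m_i)^{p-1}-s\big)_+^{q-1}\dl_j .
\]
The cases $r=1$ and $r=q$ of the next result give the exact hypotheses for the existence statements in \cite[Proposition~3.12]{LM} and \cite[Theorem~3.13]{LM}, respectively.

\begin{corollary}\label{cor:Lp}
Let $\Phi(t)=t^p/p$ with $1<p<\infty$.
\begin{enumerate}[i)]
\item Let $f_i\in L^p(\lambda_i)$ for $i=1,2$, and let $1\le r\le q$. Problem \eqref{D} has a solution in $L^r(\lambda_1)\times L^r(\lambda_2)$ if and only if
\[
\int_0^\infty s^{r-1}\lambda_i\big(f_i<T_j(s)\big)\bd s<\infty\qquad\text{for }i=1,2.
\]
In this case \eqref{eq:formula} and \eqref{eq:plan} hold.
\item Let $\lambda_2$ be non-atomic and fix $f_1\in L^p(\lambda_1)$. Then \eqref{D} has a solution in $L^q(\lambda_1)\times L^q(\lambda_2)$ for every density $f_2\in L^p(\lambda_2)$ that is bounded away from zero if and only if
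\[
\sup_{r>0}\ r^{-q}\lambda_1(f_1\le r)<\infty.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
i) The function $\Phi$ is regular with weight $1+s$, and $h_i\in L^q(\lambda_i)\cap L^1(\mu_i)$. By Lemma~\ref{lem:tau}, the stated condition means that $\tau_i\in L^r(\lambda_i)$. It is necessary by Lemma~\ref{lem:necessary} and sufficient by Theorem~\ref{thm:main}.

ii) Sufficiency follows from Theorem~\ref{thm:general}. If the supremum is infinite, choose $r_n>0$ with $\lambda_1(f_1\le r_n)\ge4^{nq}r_n^q$. Then $r_n\le C4^{-n}$, so $s_n:=2^{-n}/r_n\to\infty$. For $n\ge n_0$ choose disjoint sets $B_n\subset\Omega_2$ with $\lambda_2(B_n)=2r_ns_n^{1-q}$, and put $f_2:=m_1(2s_n)^{q-1}$ on $B_n$. Then
\[
\int_{B_n}f_2\dl_2=2^qm_1r_n,\qquad\int_{B_n}f_2^p\dl_2=2^{q+1}m_1^p\,2^{-n}.
\]
For large $n_0$ such sets exist, and $f_2$ extends by a positive constant to a probability density. This density lies in $L^p(\lambda_2)$ and is bounded away from zero. Since $h_2=2s_n$ on $B_n$, we have $T_2(s_n)\ge2r_n$. Hence $\tau_1>s_n$ on $\{f_1\le r_n\}$, and $\int\tau_1^q\dl_1\ge2^{nq}$ for all $n\ge n_0$. By i), there is no solution in $L^q$.
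\end{proof}

\begin{example}
Let $\lambda_i$ be Lebesgue measure on $[0,1]$. Let $f_1(x)=(1+\sigma)x^\sigma$ and $f_2(y)=(1-\beta)y^{-\beta}$, where $\sigma>0$ and $0<\beta<1/p$. Both \eqref{P} and \eqref{D} have solutions, by Theorems~\ref{thm:primal} and~\ref{thm:general}. The functions $h_1$ and $\tau_2$ are bounded. A change of variables shows that $T_2(s)\asymp s^{-(q-1)(1-\beta)/\beta}$ for large $s$. Therefore
\[
\tau_1(x)\asymp x^{-\sigma\beta(p-1)/(1-\beta)}\qquad\text{as }x\to0.
\]
So a dual solution exists in $L^q$ if and only if $p\sigma\beta<1-\beta$, and in $L^1$ if and only if $(p-1)\sigma\beta<1-\beta$. For instance, the quadratically regularized problem with $f_1(x)=2x$ and $f_2(y)=\frac23y^{-1/3}$ has no square integrable dual solution, whatever the bounded cost.
\end{example}

\subsection{Sharpness of the growth range}

The following examples show that the restrictions on $\beta$ in Example~\ref{ex:regular} are needed. In both of them \eqref{eq:criterion} holds, but no dual solution satisfies \eqref{eq:formula}. We take Lebesgue measure on $\Omega_i=[0,1]$ and any cost normalized as in \eqref{eq:normal}.

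\begin{example}[Growth below $t\log t$]\label{ex:slow}
For large $r$, let $\varphi(r)$ be the derivative of $r\log^\beta r$ with $0<\beta<1$. With $P$ as in Example~\ref{ex:regular}, $(\log\psi)'=1/P'(\log\psi)\to\infty$. Hence $\psi(t+2)/\psi(t+1)\to\infty$. Let $f_1,f_2\in L^2$ be essentially unbounded and bounded away from zero. Then the $\tau_i$ are bounded and \eqref{eq:criterion} holds.

Formula \eqref{eq:formula} would give $a_i\ge h_i-C$. The set $E:=\{h_2\ge2C+K+2\}$ has positive measure, so \eqref{eq:marg} and \eqref{eq:inverse} would yield
\[
\lambda_2(E)\,\psi(h_1+2)\le f_1\le\psi(h_1+1)\qquad\text{a.e.}
\]
This is impossible, because $h_1$ is essentially unbounded.
\end{example}

\begin{example}[Growth above $\mathrm e^t$]\label{ex:fast}
Let $\Phi(r)=\exp(r^\beta)-1$ with $\beta>1$. Then $\varphi$ and $\psi$ are mutually inverse on $[0,\infty)$. For large $t$ we have $\psi(t)\asymp(\log t)^{1/\beta}$ and $(\log\psi)'(t)\asymp1/(t\log t)$. Put $s_n:=\exp(\mathrm e^n)$ for $n\ge n_0$, with $n_0$ large.

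Choose a probability density $f_2$, bounded away from zero, such that $h_2=\varphi(f_2)$ lies in $L^1(\mu_2)$ and takes each value $s_n/2$ on a set of positive measure. Then $T_2$ is positive and strictly decreasing, and $T_2(0)=1$. Choose disjoint intervals $A_n$ of lengths $\varepsilon_n:=1/(n^2\Psi(s_n))$. Put $f_1:=T_2(s_n)$ on $A_n$, and extend $f_1$ to a probability density by a constant, which is at least $1$. Then $\tau_1=\sum_ns_n\1_{A_n}\in L^\Psi$, while $h_1$ and $\tau_2$ are bounded. So \eqref{eq:criterion} holds.

Suppose that a dual solution satisfies \eqref{eq:formula}. Apply \eqref{eq:marg} at points where $h_2=t:=s_n/2$. For large $n$ this gives
\[
\psi(t)\le\int_0^1\psi(t+C-\tau_1)\bd x\le(1-\varepsilon_n)\psi(t+C).
\]
Hence $\varepsilon_n\le\log\big(\psi(t+C)/\psi(t)\big)\le C'/(s_n\mathrm e^n)$. On the other hand, $\varepsilon_n\asymp1/(n^2s_n\mathrm e^{n/\beta})$. For $\beta>1$ this is a contradiction.
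\end{example}

\section{Conclusion}

For regular Young's functions, attainment of the dual problem in $L^\Psi$ is decided by the two explicit functions $h_i$ and $\tau_i$. When it holds, these functions describe the positive and negative parts of every dual solution up to a bounded error, and they bound the optimal plan from both sides. For arbitrary Young's functions, under the integrability condition \eqref{eq:theta}, a weak-type bound on $1/f_i$ suffices for attainment.

We have not obtained an exact criterion outside the regular class, where Examples~\ref{ex:slow} and~\ref{ex:fast} show that the potentials can have a different form. Unbounded costs and the dependence of the constant in \eqref{eq:formula} on $\gamma$ are not treated either.

\appendix
\section{Proof of Lemma~\ref{lem:regular}}\label{app}

\begin{proof}
In both cases we take $d:=\psi'$. Since $\Psi$ is superlinear, $1+s\le C(1+\Psi(s))$.

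i) Let $t_0:=2t_1$. The hypothesis gives
\begin{equation}\label{eq:local}
|\psi(t+s)-\psi(t)|\asymp|s|\,\psi'(t)\qquad\text{for }t\ge t_0,\ -t/2\le s\le t,\ s\ne0.
\end{equation}
Taking $s=-t/2$ yields $t\psi'(t)\le C\psi(t)$. Taking $s=t$ then yields $\psi(2t)\le C\psi(t)$ for $t\ge t_0$. Hence $1+\Psi(2s)\le C(1+\Psi(s))$ for all $s\ge0$, and \eqref{R0} holds for both weights.

For $s\le t/2$, \eqref{R1} and \eqref{R2} follow from \eqref{eq:local}. For $s>t/2$, their left-hand sides are at most $\psi(3s)$, and $s\psi'(t)\ge t\psi'(t)/2$ is bounded away from zero. Therefore
\[
\psi(3s)\le C\psi'(t)\,s\psi(3s)\le C\psi'(t)\Psi(4s)\le C\psi'(t)(1+\Psi(s)).
\]
This proves \eqref{R2}, and \eqref{R1} with $w=1+\Psi$. Under the additional hypothesis, the left-hand side of \eqref{R1} is at most $\psi(t)\le Ct\psi'(t)\le2Cs\psi'(t)$ for $s>t/2$. So \eqref{R1} holds with $w(s)=1+s$.

Finally, fix $t_2\ge t_0$. For $t\ge t_2$ and $s\ge t_2$, the quotient in \eqref{R3} is at least $t_2/C$ by \eqref{eq:local}, with $C$ independent of $t_2$. On $[t_0,t_2]$ it tends to infinity uniformly as $s\to\infty$, because $\psi$ is unbounded. Since $t_2$ is arbitrary, \eqref{R3} follows.

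ii) Let $t_0:=t_1+1$ and $t\ge t_0$. Convexity of $\psi$ on $[t_1,\infty)$ gives $\psi(t+s)-\psi(t)\ge s\psi'(t)$, which proves \eqref{R3}. If $t-s\ge t_1$, then $\psi(t)-\psi(t-s)\le s\psi'(t)$. Otherwise $t-t_1<s$, and
\[
\psi(t)-\psi(t-s)\le\psi(t_1)+(t-t_1)\psi'(t)\le\Big(\frac{\psi(t_1)}{\psi'(t_1)}+s\Big)\psi'(t).
\]
This proves \eqref{R1}. By log-concavity, $\psi'(t'+\sigma)/\psi'(t')\le\psi'(t_1+\sigma)/\psi'(t_1)$ for $t'\ge t_1$ and $\sigma\ge0$. Taking $t'=t$ and integrating over $\sigma\in[0,s]$, we obtain
\[
\psi(t+s)-\psi(t)\le C\psi'(t)\,\psi(t_1+s)\le C\psi'(t)\,\Psi(s+t_0),
\]
which proves \eqref{R2}. Taking $t'=t-1$ and $\sigma=1$ gives $\psi'(t)\le C\psi'(t-1)\le C\big(\psi(t)-\psi(t-1)\big)\le C\psi(t)$. This completes the proof of \eqref{R0}.
\end{proof}

\end{document}
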